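\documentclass[]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathfrak{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Cat}{\operatorname{Cat}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\fa}{\mathfrak{a}}
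\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\op}{\mathrm{op}}

\title{\large\bf ON THE LEAST LOGARITHMIC ENERGY\\ OF A WIGNER MATRIX}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the infimum of the quadratically penalised logarithmic energy of the mean spectral distribution over all $n\times n$ Wigner matrices, with any centered unit-variance off-diagonal law and any square-integrable diagonal law. The counterexample of Assiotis \cite{Assiotis} to dimensional monotonicity attains the equilibrium value $3/4$ when $n=1$. We prove that the infimum exceeds $3/4$ for every $n\geq2$. The gap is asymptotic to $1/(24n^2)$ for Hermitian matrices and to $(\log n)/(12n^2)$ for real symmetric matrices, and the GUE and the GOE are asymptotically optimal.
\end{abstract}

\section{Introduction}

\subsection{Background}

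When a limit law minimises a natural functional, the excess of that functional measures the progress of the limit theorem. Relative entropy plays this role in the central limit theorem, where it decreases at each step \cite{ABBN}. For Wigner's theorem the natural functional is the logarithmic energy in a quadratic field, which governs the large deviations of the Gaussian ensembles \cite{AGZ,BenArousGuionnet}.

Chafa\"i, Dadoun, and Youssef \cite{CDY} computed this energy for the mean spectral distribution of the Gaussian unitary ensemble (GUE). They found that it decreases with the dimension, and asked whether the same is true of all Wigner matrices. Assiotis \cite[Theorem~1.1]{Assiotis} answered in the negative. He takes semicircular entries, so that the sequence is at equilibrium in dimension one, and bounds its excess energy from below in dimension two.

This paper determines how far that construction can be taken. Given $n$, and complete freedom to tune the entry laws to it, how close to equilibrium can a Wigner matrix of size $n$ be? We show that equilibrium cannot be reached, or even approached, in any dimension other than one, and that for large $n$ no tuning improves on Gaussian entries at leading order.

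The closest earlier results concern entries with further moments. G\"otze and Tikhomirov \cite{GT} prove upper bounds of order $1/n$ for the Kolmogorov distance from the mean spectral distribution to the semicircle law. The $1/n$ correction against fixed test functions is computed in \cite{EM,Johansson,KKP}. That correction does not determine the energy: it vanishes for the GUE, and it has atoms, hence infinite energy, for the Gaussian orthogonal ensemble (GOE). We know of no earlier positive lower bound on the excess energy that is uniform in the entry laws.

Let us fix notation. For a probability measure $\mu$ on $\R$ with finite second moment, put
\[
 \cF(\mu)=\frac12\int x^2\,\mu(\dd x)+\iint\log\frac1{|x-y|}\,\mu(\dd x)\mu(\dd y),
 \qquad \Delta(\mu)=\cF(\mu)-\frac34 .
\]
Then $\Delta(\mu)\in[0,\infty]$, and $\Delta$ vanishes only at $\sigma(\dd x)=\frac1{2\pi}\sqrt{(4-x^2)_+}\,\dd x$.

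A \emph{Wigner matrix} is an $n\times n$ Hermitian matrix $\bM$ whose entries on and above the diagonal are independent, those above being copies of a complex variable $\sW$ and those on it copies of a real variable $\sD$, with
\[
 \E\sW=0,\qquad \E|\sW|^2=1,\qquad \E\sD^2<\infty .
\]
We write $\bH=(h_{ab})=\bM/\sqrt n$ for the normalised matrix and $\rho=\E\frac1n\sum_j\delta_{\lambda_j(\bH)}$ for its mean spectral distribution. Let $\delta_n^{\C}$ be the infimum of $\Delta(\rho)$ over all Wigner matrices of size $n$, and $\delta_n^{\R}$ the infimum over those with $\sW$ real. The example of \cite{Assiotis} gives $\delta_1^{\R}=\delta_1^{\C}=0$. For the GUE, \cite[Theorem~1.1]{CDY} states that
\begin{equation}\label{EqGUE}
 \Delta(\rho)=\frac12\Big(\log n+\gamma_{\mathrm E}+\frac1{2n}-\sum_{k=1}^n\frac1k\Big)
 =\frac1{24n^2}+O(n^{-4}),
\end{equation}
where $\gamma_{\mathrm E}$ is Euler's constant.

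\subsection{Main results}

The first result confines the mechanism of \cite[Theorem~1.1]{Assiotis} to dimension one.

\begin{thm}\label{ThmFixed}
For every $n\geq2$ we have $\delta_n^{\R}\geq\delta_n^{\C}>0$.
\end{thm}

The second result shows that \eqref{EqGUE} is asymptotically the least possible excess, and that any competitor must imitate the GUE.

\begin{thm}\label{ThmComplex}
We have
\[
 \lim_{n\to\infty}n^2\delta_n^{\C}=\frac1{24}.
\]
Moreover, if Wigner matrices of size $n$ with entries $\sW_n,\sD_n$ satisfy $n^2\Delta(\rho)\to1/24$, then
\[
 \E\sD_n^2\to1,\qquad \E\sW_n^2\to0,\qquad
 \E\big[|\sW_n|^4\1_{\{|\sW_n|\leq3\sqrt n\}}\big]\to2 .
\]
\end{thm}

The third result shows that real entries always cost a logarithmic factor.

\begin{thm}\label{ThmReal}
We have
\[
 \lim_{n\to\infty}\frac{n^2}{\log n}\,\delta_n^{\R}=\frac1{12}.
\]
The GOE, with $\sW\sim\mathcal N(0,1)$ and $\sD\sim\mathcal N(0,2)$, satisfies $\Delta(\rho)\sim(\log n)/(12n^2)$.
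\end{thm}

Consequently there is an absolute constant $c>0$ such that every Wigner matrix of size $n\geq2$ has $\Delta(\rho)\geq c/n^2$, and every real one has $\Delta(\rho)\geq c(\log n)/n^2$. We do not compute $c$. In \cite{CDY} the diagonal is normalised by $\E\sD^2=1$. Our lower bounds apply in particular to that class, and Theorem~\ref{ThmComplex} holds in it unchanged. We prove sharpness of $1/12$ only with the diagonal variance left free. Non-Hermitian matrices are not considered here.

The main obstacle is that the entries have only two moments and may depend on $n$, and in this generality the spectral edge is not universal. We use the energy itself to remove the obstacle. An excess of order $n^{-2}$ bounds a truncated fourth moment. It also rules out entries of $\bH$ of modulus close to one or larger, and matrices that are nearly real, because each of these would put an atom in the $1/n$ correction.

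For the remaining laws, a loop equation gives a third-order differential equation for the mean Stieltjes transform at the edge, and exactly one solution has finite energy. Each edge then costs $1/(144n^2)$ in self-energy and $1/(72n^2)$ in potential energy, which adds up to $1/(24n^2)$. For real matrices, Jensen's inequality disposes of the large entries. An extra quarter of an eigenvalue is then visible at each edge on all scales between $n^{-2/3}$ and $1$, and this produces the logarithm.

Several tools are borrowed. The count of walks in Section~\ref{SecEntries} adapts \cite{EM}, and the treatment of large entries as a sparse perturbation follows Lee and Yin \cite{LeeYin}. Lemma~\ref{LemLocal} is the argument of He, Knowles, and Marcozzi \cite{HKM}, written for complex entries. The moment estimate in Lemma~\ref{LemLoop} follows the method of Lee and Schnelli \cite{LeeSchnelli}. Bourgade and Huang \cite{BH} show that the full hierarchy of loop equations characterises edge statistics; we need only its second equation. The resulting differential equation is the edge form of the known one for the GUE density \cite{GTGUE}.

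\section{Elementary logarithmic-energy bounds}

We first write the excess energy as a sum of nonnegative local contributions. Put $v(x)=0$ for $|x|\leq2$ and $v(x)=\int_2^{|x|}\sqrt{r^2-4}\,\dd r$ otherwise. This function is convex, and
\begin{equation}\label{EqV}
 v(x)\geq\max\big\{\tfrac12(|x|-2)_+^2,\ \tfrac43(|x|-2)_+^{3/2}\big\}.
\end{equation}
For a finite signed measure $\nu$ and $z$ in the upper half-plane $\C_+$, let $\hat\nu(t)=\int\ee^{\ii tx}\nu(\dd x)$ and
\begin{equation}\label{EqStieltjes}
 s_\nu(z)=\int\frac{\nu(\dd x)}{x-z}=\ii\int_0^\infty\ee^{\ii tz}\,\overline{\hat\nu(t)}\,\dd t,
 \qquad \|\nu\|^2=\int_0^\infty|\hat\nu(t)|^2\,\frac{\dd t}t .
\end{equation}
We write $m=s_\sigma$, so that $m^2+zm+1=0$ and $|m|\leq1$.

\begin{lem}\label{LemIdentity}
For every probability measure $\mu$ with finite second moment,
\[
 \Delta(\mu)=\int v\,\dd\mu+\|\mu-\sigma\|^2
 =\int v\,\dd\mu+\frac1\pi\int_{\C_+}|s_{\mu-\sigma}(z)|^2\,\dd^2z .
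\]
\end{lem}

\begin{proof}
The potential $U_\sigma(x)=-\int\log|x-y|\,\sigma(\dd y)$ satisfies $x^2/2+2U_\sigma=1+v$, and $\int U_\sigma\,\dd\sigma=1/4$; see \cite[Section~3]{Assiotis}. Integrate
\[
 -\tfrac12\log\big((x-y)^2+\eta^2\big)=\int_0^\infty\big(\ee^{-\eta t}\cos t(x-y)-\ee^{-t}\big)\frac{\dd t}t
\]
against $(\mu-\sigma)^{\otimes2}$, and let $\eta\downarrow0$ by monotone convergence in each term. This gives the first equality. The second is Plancherel's theorem on horizontal lines.
\end{proof}

The next lemma lists the a priori information that we draw from the energy.

\begin{lem}
For every Wigner matrix, $z\in\C_+$, and $f\in C_c^\infty(\R)$,
\begin{gather}
 |s_{\rho-\sigma}(z)|\leq\frac{\sqrt{\Delta(\rho)}}{2\Im z},\qquad
 \Big|\int f\,\dd(\rho-\sigma)\Big|\leq C_f\sqrt{\Delta(\rho)},\label{EqApriori}\\
 \sum_{a,b}\E(|h_{ab}|-2)_+^2\leq n\int(|x|-2)_+^2\,\dd\rho\leq2n\Delta(\rho).\label{EqTail}
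\end{gather}
\end{lem}

\begin{proof}
Both bounds in \eqref{EqApriori} are the Cauchy--Schwarz inequality in Fourier space. Moving each eigenvalue of $\bH$ to the nearest point of $[-2,2]$ gives a matrix whose entries have modulus at most two. Its squared Frobenius distance from $\bH$ is $\Tr(|\bH|-2)_+^2$. With \eqref{EqV}, this proves \eqref{EqTail}.
\end{proof}

We shall also use the following identity, obtained by expanding the trace when the entries are bounded:
\begin{equation}\label{EqFourth}
 \frac1n\E\Tr\bM^4=\E\sD^4+(n-1)\big(\E|\sW|^4+4\E\sD^2+2(\E\sD)^2\big)+2(n-1)(n-2).
\end{equation}

\section{The gap in fixed dimension}

If $\rho=\sigma$, then the low moments of $\rho$ force the entries to take values that are too large for its support. In dimension two we use a high moment in place of the support.

\begin{proof}[Proof of Theorem~\ref{ThmFixed}]
Suppose that $\delta_n^{\C}=0$ for some $n\geq2$. Along a minimising sequence the squares of the entries are uniformly integrable, by \eqref{EqTail}. A subsequential weak limit is therefore a Wigner matrix, and it has $\rho=\sigma$ by \eqref{EqApriori}. In particular $\|\bM\|_{\op}\leq2\sqrt n$ almost surely.

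Put $\fa=\E\sD^4$ and $\fb=\E|\sW|^4$. The first two moments of $\rho$ give $\E\sD=0$ and $\E\sD^2=1$, and then \eqref{EqFourth} gives
\begin{equation}\label{EqSegment}
 \fa+(n-1)\fb=2n,\qquad \fa,\fb\geq1 .
\end{equation}
A closed walk of length three or five which uses no off-diagonal edge exactly once must use some loop an odd number of times. So the third and fifth moments give, in turn, $\E\sD^3=0$ and $\E\sD^5=0$. Hence
\[
 \E\big[\sD^2(\sD+\sqrt{\fa})^2(\sD-\sqrt{\fa})\big]=0 .
\]
If $\sD<\sqrt{\fa}$ almost surely, this forces $\sD\in\{0,-\sqrt{\fa}\}$, which is incompatible with the first two moments. The same applies to $-\sD$. The support of $\sD$ thus meets both $[\sqrt{\fa},\infty)$ and $(-\infty,-\sqrt{\fa}]$.

Suppose that $n\geq3$. The support of $\sW$ contains a point $w=\pm|w|\ee^{\ii\phi}$ with $|w|^2\geq\fb$ and $|\phi|\leq\pi/2$. The Hermitian matrix with zero diagonal and all upper entries $\ee^{\ii\phi}$ has the eigenvector $(\ee^{-2\ii\phi a/n})_a$, with eigenvalue
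\[
 \sum_{k=1}^{n-1}\cos\big(\phi(1-2k/n)\big)\geq\cot\frac\pi{2n}\geq\frac n{\sqrt3}.
\]
Adding a constant diagonal of the appropriate sign, we find a matrix in the support of $\bM$ which shows that $2\sqrt n\geq\sqrt{\fa}+n\sqrt{\fb/3}$. The right side is concave on the segment \eqref{EqSegment}. Its values at the endpoints are
\[
 \sqrt{n+1}+\frac n{\sqrt3}\qquad\text{and}\qquad1+n\sqrt{\frac{2n-1}{3n-3}},
\]
and both exceed $2\sqrt n$ for $n\geq3$. This is a contradiction.

Suppose that $n=2$. Every closed walk of odd length now uses some loop an odd number of times, so all odd moments of $\sD$ vanish by induction. Jensen's inequality for the laws biased by $\sD^2$ and $|\sW|^2$ gives $\E\sD^{2j}\geq\fa^{j-1}$ and $\E|\sW|^{2j}\geq\fb^{j-1}$ for $j\geq1$, and these bounds are trivial for $j=0$. Let $\bM_*$ have off-diagonal entries $\sqrt{\fb}$ and independent uniform diagonal entries in $\{\pm\sqrt{\fa}\}$. Comparing the traces term by term,
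\[
 2^{k+1}\Cat_k=\E\Tr\bM^{2k}\geq\frac{\E\Tr\bM_*^{2k}}{\fa^2\fb}
 \geq\frac{(\sqrt{\fa}+\sqrt{\fb})^{2k}}{2\fa^2\fb},
\]
where $\Cat_k$ is the Catalan number. By \eqref{EqSegment}, $\fa^2\fb\leq256/27$ and $(\sqrt{\fa}+\sqrt{\fb})^2\geq4+2\sqrt3$. Therefore
\[
 4^{-k}\Cat_k\geq\frac{27}{1024}\Big(\frac{2+\sqrt3}4\Big)^k .
\]
For $k=22$ the left side is at most $1/(23\sqrt{22\pi})<0.0053$, while the right side exceeds $0.0057$. This is again a contradiction.
\end{proof}

\section{Entry laws of small energy}\label{SecEntries}

From now on $n$ tends to infinity, possibly along a subsequence, and the entry laws may depend on $n$. In this section we assume that
\begin{equation}\label{EqHyp}
 \Delta(\rho)\leq L^2/n^2,\qquad 1\leq L\leq\log n .
\end{equation}
The first lemma recovers a fourth moment from this assumption.

\begin{lem}\label{LemMoments}
We have $|\E h_{11}|+\E h_{11}^2\leq CL/n$ and $\E\min\{|h_{12}|^2,|h_{12}|^4\}\leq CL/n^2$.
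\end{lem}

\begin{proof}
Fix $\chi\in C_c^\infty(\R)$ equal to one on $[-4,4]$. The first two moments of $\rho-\sigma$ are $\E h_{11}$ and $\E h_{11}^2-1/n$. The first claim follows from \eqref{EqApriori} for $x\chi$ and $x^2\chi$, together with \eqref{EqTail}. The latter also gives
\begin{equation}\label{EqTailThree}
 \sum_{a,b}\E\big[|h_{ab}|^2\1_{\{|h_{ab}|>3\}}\big]\leq18L^2/n .
\end{equation}
Delete the entries of modulus greater than three, and then center the off-diagonal entries and rescale them to variance $1/n$. The scaling factor is $1+O(L^2/n^2)$. We obtain a normalised Wigner matrix $\bH'$ with entries bounded by four and with $|\E h'_{11}|+\E|h'_{11}|^2\leq CL/n$.

Each of the three operations changes the matrix by $O(L^2/n)$ in expected trace norm. For the first two, bound this norm by the sum of the moduli of the entries. For the third, bound it by $\sqrt n$ times the Frobenius norm. By Lidskii's inequality, $\E\Tr f$ changes by $O(L^2/n)$ for each fixed Lipschitz function $f$. Taking $f=(|x|-3)_+$, we see that $\bH'$ has on average $O(L^2/n)$ eigenvalues outside $[-4,4]$.

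In the expansion of $\E\Tr(\bH')^k$ over closed walks, each distinct edge or loop contributes a factor $O(L/n)$. Hence $\E\Tr(\bH')^k=O(nL^k)$. By H\"older's inequality with exponents $4/3$ and $4$, the eigenvalues outside $[-4,4]$ contribute $o(1)$ to this expectation. Thus, for fixed $k$,
\begin{equation}\label{EqPoly}
 \E\Tr(\bH')^k=n\int x^k\chi(x)\,\rho(\dd x)+o(1).
\end{equation}
By \eqref{EqApriori}, $\E\Tr(\bH')^4\leq2n+CL$. Now \eqref{EqFourth} gives $\E|h'_{12}|^4\leq CL/n^2$, and \eqref{EqTailThree} completes the proof.
\end{proof}

Let $\bT=\bT(\bH)$ be the Hermitian matrix with zero diagonal and $T_{ab}=\E h_{ab}^2$ for $a\neq b$. Its entries are at most $1/n$ in modulus. Changing $\E\sW^2$ by $o(1)$ changes $\bT$ by $o(1)$ in Frobenius norm. The next lemma computes the energy carried by macroscopic scales, and uses it to exclude the two sources of non-GUE behaviour at the edge.

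\begin{lem}\label{LemMacro}
Suppose that $L=1$, and let $\bH'$ be as above. Along a subsequence, $ns_{\rho-\sigma}$ converges pointwise on $\C_+$ to a function $s_\infty$, the limits
\[
 \alpha_1=\lim\sum_a\E|h'_{aa}|^2-1,\qquad
 \alpha_2=\lim\sum_{a,b}\E|h'_{ab}|^4-2,
\]
\[
 \alpha_j=\lim\Big(\sum_{a,b}\E|h'_{ab}|^{2j}+\Tr\bT^j\Big)\quad(j\geq3)
\]
exist, and
\begin{equation}\label{EqMacro}
 \sum_{j\geq1}\frac{\alpha_j^2}{4j}\leq\frac1\pi\int_{\C_+}|s_\infty|^2\,\dd^2z\leq1 .
\end{equation}
Along this subsequence $\limsup\|\bT\|_{\op}<1$, and for every $\varepsilon>0$ there is $\theta<1$ such that $\limsup\sum_{a,b}\Prob(|h_{ab}|>\theta)\leq\varepsilon$.
\end{lem}

\begin{proof}
The sequences defining the $\alpha_j$ are bounded, so we may assume that they converge. By \eqref{EqApriori} and \eqref{EqTail}, we may also assume that $n(\rho-\sigma)$ converges, against bounded smooth functions, to a distribution $\nu$ of mass zero supported on $[-2,2]$. This defines $s_\infty$, and Fatou's lemma gives the second inequality in \eqref{EqMacro}.

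Expand $\E\Tr(\bH')^{2k}$ over closed walks. An off-diagonal edge used once, twice, three times, or more often has weight $0$, $O(n^{-1})$, $O(n^{-3/2})$, or $O(n^{-2})$, respectively. A loop has weight $O(n^{-1})$. Up to $o(1)$, two kinds of walks remain. Those of the first kind cover a tree or a unicyclic graph without loops, using each edge once in each direction. They contribute exactly as for the GUE. Those of the second kind consist of a core of $2j$ steps, with doubly traversed plane trees inserted between consecutive steps. The core is one of the following:
\begin{itemize}
\item a loop used $2j$ times, $j\geq1$, of total weight $\sum_a\E|h'_{aa}|^{2j}$;
\item an edge used $2j$ times, $j\geq2$, of total weight $\sum_{a\neq b}\E|h'_{ab}|^{2j}$;
\item a cycle of length $j\geq3$ run twice in one direction, of total weight $\Tr\bT^j+o(1)$.
\end{itemize}
There are $\frac jk\binom{2k}{k-j}$ sequences of $2j$ plane trees with $k-j$ edges in all. Choosing the initial step of the walk and forgetting that of the core multiplies this number by $2k/(2j)$. For the GUE the trace is $n\Cat_k+O(1/n)$ \cite[Section~3.3]{AGZ}. Subtracting its expansion and using \eqref{EqPoly}, we get
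\[
 \nu(x^{2k})=\sum_{j=1}^k\binom{2k}{k-j}\alpha_j .
\]
Equivalently, $\nu(P_{2j})=\alpha_j$, where $P_r(2\cos t)=2\cos rt$. Under $z=w+1/w$, $|w|<1$, the expansion $\log(1-xw+w^2)=-\sum_rP_r(x)w^r/r$ gives $s_\infty(z)\,\dd z=\sum_{r\geq1}\nu(P_r)w^{r-1}\dd w$. Hence $\pi^{-1}\int_{\C_+}|s_\infty|^2=\sum_r\nu(P_r)^2/(2r)$, which proves \eqref{EqMacro}.

For even $j\geq4$, both terms defining $\alpha_j$ are nonnegative. By \eqref{EqMacro} we can choose such a $j$ with $\alpha_j<\min\{1,\varepsilon/2\}$. Then $\limsup\|\bT\|_{\op}^j<1$. Markov's inequality and \eqref{EqTailThree} give the last claim for any $\theta\in(2^{-1/(2j)},1)$.
\end{proof}

Finally, we separate the small entries from the large ones. Fix $0<\gamma\leq1/100$ and put $q=n^\gamma$. Call a normalised Wigner matrix \emph{tame} if its diagonal is centered and
\[
 |h_{ab}|\leq C/q,\qquad \E h_{11}^2\leq CL/n,\qquad \E|h_{12}|^4\leq CL/n^2 .
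\]
For $\bH$ satisfying \eqref{EqHyp}, realise each entry as $h_{ab}=(1-\mathsf B_{ab})x_{ab}+\mathsf B_{ab}x'_{ab}$ with independent ingredients. Here $\mathsf B_{ab}$ is Bernoulli with mean $p_{ab}=\Prob(|h_{ab}|>1/q)$, while $x_{ab}$ and $x'_{ab}$ have the law of $h_{ab}$ conditioned on $|h_{ab}|\leq1/q$ and on $|h_{ab}|>1/q$. Put $\bX=(x_{ab})$ and $\bH^\flat=\E[\bH\mid\bX]$.

\begin{lem}\label{LemSplit}
We have $p_{12}\leq CLq^4/n^2$, $p_{11}\leq CLq^2/n$, and $\|\bX-\bH^\flat\|_{\op}\leq CLq^3/n$. Moreover,
\[
 \bH^\flat=\lambda\bH^0+(\E h_{11})\mathbf I,
\]
where $\lambda=1+O(Lq^2/n)$ is deterministic, $\bH^0$ is tame, and $\|\bT(\bH^0)-\bT(\bH)\|_{\op}\to0$.
\end{lem}

\begin{proof}
For $r=0,1,2$, Lemma~\ref{LemMoments} bounds $\E[|h_{ab}|^r\1_{\{|h_{ab}|>1/q\}}]$ by $CLq^{4-r}/n^2$ if $a\neq b$, and by $CLq^{2-r}/n$ if $a=b$. We have
\[
 h^\flat_{ab}=(1-p_{ab})(x_{ab}-\E x_{ab})+\E h_{ab},\qquad
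 x_{ab}-h^\flat_{ab}=p_{ab}(x_{ab}-\E x'_{ab}).
\]
By the first formula, $\E|h^\flat_{12}|^2$ and $\E(h^\flat_{12})^2$ differ from the corresponding moments of $h_{12}$ by $O(Lq^2/n^2)$. Take $\lambda^2=n\E|h^\flat_{12}|^2$. Summing the second formula in modulus along a row gives the bound on the norm.
\end{proof}

\section{Loop equations near the edge}

In the three lemmas of this section $\bH$ is tame, with $1\leq L\leq\log n$. Write $G=(\bH-z)^{-1}$, $g=n^{-1}\Tr G$, and $\eta=\Im z$. We use repeatedly the Ward identity
\[
 \sum_b|G_{ab}|^2=\sum_b|G_{ba}|^2=\eta^{-1}\Im G_{aa}.
\]
An event is \emph{overwhelming} if its complement has probability $O(n^{-A})$ for every $A$. A weak local law will suffice.

\begin{lem}\label{LemLocal}
Fix $K>0$. Uniformly for $|\Re z-2|\leq K\eta$ and $n^{-3/4}\leq\eta\leq1$, the event $\max_{a,b}|G_{ab}-m\delta_{ab}|\leq Cq^{-1/4}$ is overwhelming.
\end{lem}

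\begin{proof}
Let $G^{(a)}$ be the resolvent of the minor without row and column $a$. Let $\Gamma$ be the largest modulus of an entry of $G$ or of any $G^{(a)}$. If the entries of $G^{(a)}$ are bounded by two, then each of its rows and columns has mean square at most $2/(n\eta)\leq2q^{-2}$. In that case, conditionally on the minor, the variables
\[
 \sum_{c\neq a}h_{ac}G^{(a)}_{cb},\qquad
 \sum_{c,d\neq a}h_{ac}G^{(a)}_{cd}h_{da}-\frac1n\Tr G^{(a)}
\]
have $L^r$ norm at most $C_r/q$ for each fixed $r$. These are the moment bounds for sparse complex vectors in \cite[Propositions~3.1--3.3]{HKM}, combined with the decoupling in \cite[Proposition~3.5]{HKM}.

By Schur's complement formulae, outside the complement of an overwhelming event, $\Gamma\leq2$ implies that
\[
 G_{ab}\ \ (a\neq b),\qquad G^{(a)}_{cd}-G_{cd},\qquad 1+(z+g)G_{aa}
\]
are all $O(q^{-1/2})$. Averaging the last quantity gives $(g-m)(g+m+z)=O(q^{-1/2})$. In our region, $|g+m+z|\geq\Im m\geq c|2m+z|$, so $|g-m|\leq C|g+m+z|$. Hence $g-m=O(q^{-1/4})$, and then $G_{aa}-m=O(q^{-1/4})$. Thus $\Gamma\leq2$ implies both the claim and $\Gamma\leq3/2$. Since $\Gamma\leq1$ at $\eta=1$ and $\Gamma$ is $n^2$-Lipschitz in $\eta$, we conclude by lowering $\eta$ in steps of at most $n^{-3}$.
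\end{proof}

Let $n^{-2/3}\leq\kappa\leq1/q$ and $z=2+\kappa\zeta$, with $\zeta$ in a compact subset of $\C_+$. All estimates below are uniform in $\kappa$ and $\zeta$. Put
\[
 \Psi^2=\frac1{n\sqrt\kappa},\qquad \epsilon=\frac1{n\kappa^{3/2}}\leq1,\qquad
 \fr(\zeta)=\frac{z+2m}{2\sqrt\kappa}=\sqrt\zeta+o(1),
\]
\[
 Y(\zeta)=n\kappa(g-m),\qquad Z(\zeta)=\Psi^{-2}(1+zg+g^2)=2\fr Y+\epsilon Y^2 .
\]
The imaginary part of $2\fr+\epsilon Y=(g+m+z)/\sqrt\kappa$ is bounded below. Also, $\fr+\epsilon Y=(g+z/2)/\sqrt\kappa$ has square $\fr^2+\epsilon Z$. Hence
\begin{equation}\label{EqStability}
 |Y|\leq C|Z|,\qquad \kappa^{-1/2}\Im g\leq|\fr+\epsilon Y|\leq C(1+|Z|)^{1/2}.
\end{equation}
Let $\partial_{ab}$ be the Wirtinger derivative in $h_{ab}$, so that $\partial_{ab}G_{cd}=-G_{ca}G_{bd}$. The following loop equation is the source of both constants.

\begin{lem}\label{LemLoop}
All moments of $Y$, $Y'$, and $Z$ are bounded. If $F$ is a product of a fixed number $d\geq0$ of factors $Y(\zeta_i)$, $Z(\zeta_i)$, or their conjugates, then
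\begin{equation}\label{EqLoop}
 \E[ZF]=\frac1{n\Psi^2}\sum_{a,b}\E\Big[-T_{ab}G_{ba}^2F+T_{ab}G_{ba}\partial_{ab}F
 +\frac1nG_{ba}\partial_{ba}F\Big]+o(1).
\end{equation}
\end{lem}

\begin{proof}
Taking maxima over the finitely many spectral parameters involved, set
\[
 N=1+\max|Z|,\qquad
 \omega_{ab}=\max\big(|G_{ab}|+|G_{ba}|+\kappa|(G^2)_{ab}|+\kappa|(G^2)_{ba}|\big).
\]
The Ward identity and \eqref{EqStability} give
\begin{equation}\label{EqWard}
 n^{-2}\sum_{a,b}\omega_{ab}^2\leq C\Psi^2N^{1/2}.
\end{equation}
All our quantities are bounded by powers of $n$, so in estimating errors we may work on the event of Lemma~\ref{LemLocal}. There the entries of $G$ are bounded, and by the Ward identity so are those of $\kappa G^2$. By the resolvent expansion, this remains true when one entry $h_{ab}=\overline{h_{ba}}$ is given any value of modulus at most $C/q$. Let $\nabla$ denote differentiation in that entry. The derivatives of $Y$ of each positive order are then bounded, and $N$ changes by at most a constant factor. Hence $|\nabla^kF|\leq C_kN^d$ for all such values of the entry. At its actual value we also have $|\nabla F|\leq CN^d\omega_{ab}$.

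For a centered entry $h=h_{ab}$, $a\neq b$, Taylor's formula at $h=0$ gives
\begin{equation}\label{EqParts}
 \E[h\Phi]=\frac1n\E\,\partial_{ba}\Phi+T_{ab}\E\,\partial_{ab}\Phi
 +O\big(\E|h|^3\,\E|\nabla^2\Phi|+\E|h|^4\,\E\sup|\nabla^3\Phi|\big),
\end{equation}
where the supremum is over $|h|\leq C/q$. Here $\E|h|^3\leq C\sqrt L\,n^{-3/2}$. For any entry, including a diagonal one, we also have the cruder bound
\begin{equation}\label{EqCrude}
 |\E[h\Phi]|\leq CLn^{-1}\E\sup|\nabla\Phi| .
\end{equation}

Apply these to $1+zg=n^{-1}\sum_{a,b}h_{ab}G_{ba}$, with $\Phi=G_{ba}F$. The first-order terms give $-\E[g^2F]$ and $\Psi^2$ times the main term of \eqref{EqLoop}. The terms with $a=b$ and the last error in \eqref{EqParts} total $O(L/n)\E N^d$. Each term of $\nabla^2G_{ba}$ contains $G_{ab}$ or $G_{ba}$, so $|\nabla^2\Phi|\leq CN^d\omega_{ab}$. By \eqref{EqWard}, the remaining error totals $O(\sqrt L\,n^{-1/2}\Psi)\E N^{d+1/4}$. Thus \eqref{EqLoop} holds with error $O(L\kappa^{1/4})\E N^{d+1/2}$.

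By \eqref{EqWard} again, the main term of \eqref{EqLoop} is $O(\E N^{d+1/2})$. The choice $F=Z^{p-1}\overline Z^p$ gives $\E|Z|^{2p}\leq C_p\E(1+|Z|)^{2p-1/2}$, so the moments of $Z$ are bounded. Those of $Y$ and $Y'$ are bounded by \eqref{EqStability} and Cauchy's formula. Finally, $L\kappa^{1/4}\to0$.
\end{proof}

We now read off the mean of $Y$ in the two situations that we need.

\begin{lem}\label{LemMean}
\begin{enumerate}
\item[(i)] If $\bH$ is real and $\kappa\geq n^{-2/3+\gamma}$, then $\E Y(\zeta)=-1/(4\zeta)+o(1)$.
\item[(ii)] If $\limsup\|\bT\|_{\op}<1$ and $\kappa=n^{-2/3}$, then every locally uniform subsequential limit $u$ of $\E Y+\fr$ satisfies
\begin{equation}\label{EqODE}
 u'''-4\zeta u'+2u=0 .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) Here $T_{ab}=1/n$ for $a\neq b$, and $G$ is symmetric. Taking $F=1$ in \eqref{EqLoop},
\[
 2\fr\,\E Y+\epsilon\E Y^2=-\sqrt\kappa\,\E g'(z)+o(1)=-\sqrt\kappa\,m'(z)-\epsilon\E Y'+o(1).
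\]
It remains to note that $\epsilon\to0$ and $\sqrt\kappa\,m'(z)\to1/(2\sqrt\zeta)$.

(ii) We first show that the terms of \eqref{EqLoop} containing $\bT$ vanish in the limit. Let $\widetilde G$ be the resolvent at a second point $2+\kappa\tilde\zeta$. Define $\mathbf S$ by $S_{aa}=0$ and $S_{ab}=\E[G_{ab}\widetilde G_{ab}F]$ for $a\neq b$. For $a\neq b$,
\[
 zS_{ab}=\sum_c\E\big[h_{ac}G_{cb}\widetilde G_{ab}F\big].
\]
Use \eqref{EqCrude} for $c\in\{a,b\}$ and \eqref{EqParts} otherwise. The derivatives $\partial_{ca}G_{cb}$ and $\partial_{ac}\widetilde G_{ab}$ produce
\[
 -\E\big[gG_{ab}\widetilde G_{ab}F\big]-\sum_{c\neq b}T_{ac}\E\big[\widetilde G_{aa}G_{cb}\widetilde G_{cb}F\big]+O(1/n).
\]
Every other first derivative carries an extra factor $\omega_{ac}$, and every second derivative retains two resolvent entries in column $b$. The remaining terms are therefore bounded by
\[
 \frac Cn\sum_c\E\big[N^d\omega_{ac}\omega_{cb}\omega_{ab}\big]
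 +\frac{C\sqrt L}{n^{3/2}}\sum_c\E\big[N^d(\omega_{ab}+\omega_{cb})^2\big]+\frac{CL}n .
\]
The average of this over $a,b$ is $o(\Psi^2)$, by \eqref{EqWard} and the inequality $\sum\omega_{ac}\omega_{cb}\omega_{ab}\leq(\sum\omega_{ab}^2)^{3/2}$. By Lemma~\ref{LemLocal}, $z+g=1+o(1)$ and $\widetilde G_{aa}=-1+o(1)$. Since also $(\bT\mathbf S)_{aa}=O(1)$, we obtain
\[
 \mathbf S=\bT\mathbf S+\mathbf R,\qquad n^{-2}\sum_{a,b}|R_{ab}|=o(\Psi^2).
\]
The rows and columns of $\bT$ have Euclidean norm at most $n^{-1/2}$. Hence the entries of $\bT(\mathbf I-\bT)^{-1}=\bT+\bT(\mathbf I-\bT)^{-1}\bT$ are $O(1/n)$, and
\[
 n^{-1}\Tr(\bT\mathbf S)=n^{-1}\Tr\big(\bT(\mathbf I-\bT)^{-1}\mathbf R\big)=o(\Psi^2).
\]
With $\tilde\zeta=\zeta$, this disposes of the first term in \eqref{EqLoop}. If $F=Y(\xi)$, then $\partial_{ab}F=-\partial_\xi G_{ba}(2+\kappa\xi)$. The same estimate with $F=1$, differentiated in $\tilde\zeta$ by Cauchy's formula, then disposes of the second term.

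Put $\Xi=Y+\fr$ and $u_n=\E\Xi$. Since $\epsilon=1$, we have $Z=\Xi^2-\zeta+o(1)$. By linearity we may take $F=\Xi(\xi)$ in \eqref{EqLoop}. Its third term is then $-n^{-2}\E\Tr[G(z)G(2+\kappa\xi)^2]$, and the resolvent identity gives
\[
 \E\big[\Xi(\zeta)^2\Xi(\xi)\big]=\zeta u_n(\xi)-\partial_\xi\frac{u_n(\zeta)-u_n(\xi)}{\zeta-\xi}+o(1).
\]
This holds locally uniformly, so it may be differentiated. Apply $\partial_\zeta-2\partial_\xi$ and set $\xi=\zeta$. The left side vanishes, and the right side becomes $u_n-2\zeta u_n'+u_n'''/2+o(1)$.
\end{proof}

These lemmas will be applied to $\bH^0$ from Lemma~\ref{LemSplit}. The resolvent of $\bH^\flat$ at $z$ is $\lambda^{-1}$ times that of $\bH^0$ at a deterministic point $z+O(Lq^2/n)$. Since $m'=O(\kappa^{-1/2})$, $\E Y'=O(1)$, and $1/(n\kappa)\leq\sqrt\kappa$, we get
\begin{equation}\label{EqFlat}
 \kappa\,\E\Tr(\bH^\flat-z)^{-1}-n\kappa\,m(z)=\E Y(\zeta)+O(Lq^2\sqrt\kappa),
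\end{equation}
where $Y$ refers to $\bH^0$. The error is $o(1)$ for $\kappa\leq q^{-5}$.

\section{The Hermitian bound}

In this section $L=1$, $\gamma=1/100$, and $\kappa=n^{-2/3}$. The matrix $\bH$ satisfies \eqref{EqHyp}, and we work along the subsequence of Lemma~\ref{LemMacro}. We first show that restoring the large entries does not affect the edge.

\begin{lem}\label{LemTransfer}
For fixed $\zeta\in\C_+$ and $z=2+\kappa\zeta$,
\[
 \kappa\,\E\big[\Tr(\bH-z)^{-1}-\Tr(\bH^\flat-z)^{-1}\big]\to0 .
\]
\end{lem}

\begin{proof}
Put $\bV=\bH-\bX$. By Lemma~\ref{LemSplit}, $\bH$ and $\bH^\flat+\bV$ differ by $O(q^3/n)=o(\kappa)$ in operator norm. By the resolvent expansion and the Ward identity, this changes $\kappa\E\Tr(\,\cdot-z)^{-1}$ by at most $Cq^3\Im s_\rho(z)$. This is $O(q^3n^{-1/3})$ by \eqref{EqApriori}.

Given $\varepsilon>0$, take $\theta$ from Lemma~\ref{LemMacro}. Obtain $\bV'$ from $\bV$ by deleting the entries at which $|h_{ab}|>\theta$. By interlacing, a perturbation of rank $r$ changes $\kappa\Tr(\,\cdot-z)^{-1}$ by at most $Cr$. So the deletion costs at most $C\varepsilon+o(1)$ in expectation.

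Let $I$ be the set of indices $a$ with $\mathsf B_{ab}=1$ for some $b$. It is independent of $\bH^\flat$, its law is permutation invariant, and $\E|I|^2\leq Cq^8$. Except with probability $O(q^8/n)$, no row of $(\mathsf B_{ab})$ contains two ones, and then $\|\bV'\|_{\op}\leq\theta+1/q$. Write $G^\flat=(\bH^\flat-z)^{-1}$. By \eqref{EqFlat}, $n^{-1}\E\Im\Tr G^\flat=O(n^{-1/3})$. Hence
\[
 \E\sum_{a\in I}\Im G^\flat_{aa}\leq Cq^4n^{-1/3},\qquad
 \E\sum_{a,b\in I,\ a\neq b}|G^\flat_{ab}|^2\leq Cq^8n^{-2/3}.
\]
Together with Lemma~\ref{LemLocal}, this shows that, outside an event of probability $O(q^8n^{-1/2})$, we have both $\|\bV'\|_{\op}\leq\theta+o(1)$ and $\|G^\flat_{II}\|_{\op}\leq1+o(1)$. The matrix $\bV'$ is supported on $I\times I$, so the resolvent expansion in $\bV'$ then converges geometrically and gives
\[
 \kappa\big|\Tr(\bH^\flat+\bV'-z)^{-1}-\Tr G^\flat\big|
 \leq C_\theta\,\kappa\sum_{a\in I}\sum_b|G^\flat_{ab}|^2\leq C_\theta\sum_{a\in I}\Im G^\flat_{aa}.
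\]
On the exceptional event the left side is at most $C|I|$, which contributes $O(q^8n^{-1/4})$ by Cauchy--Schwarz. Let $n\to\infty$ and then $\varepsilon\downarrow0$.
\end{proof}

The next lemma evaluates the two costs of one edge. Put $y_n(\zeta)=n\kappa\,s_{\rho-\sigma}(2+\kappa\zeta)$.

\begin{lem}\label{LemEdge}
The functions $y_n$ converge locally uniformly on $\C_+$ to a function $y$ which does not depend on the entry laws, and
\[
 \frac1\pi\int_{\C_+}|y|^2\,\dd^2\zeta=\frac1{144},\qquad
 \liminf n^2\int_2^\infty v\,\dd\rho\geq\frac1{72}.
\]
\end{lem}

\begin{proof}
By Lemma~\ref{LemIdentity}, $\pi^{-1}\int_{\C_+}|y_n|^2\leq1$. So $(y_n)$ is a normal family, and every subsequential limit $y$ is square integrable. The Paley--Wiener theorem for the Bergman space gives
\[
 y(\zeta)=\int_0^\infty\ee^{\ii t\zeta}k(t)\,\dd t,\qquad
 \frac1\pi\int_{\C_+}|y|^2=\int_0^\infty|k(t)|^2\frac{\dd t}t<\infty .
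\]
By Lemmas~\ref{LemMean}(ii) and~\ref{LemTransfer} and by \eqref{EqFlat}, $u=y+\sqrt\zeta$ solves \eqref{EqODE}. That is, $y'''-4\zeta y'+2y=-(\sqrt\zeta)'''$. We have $\sqrt\zeta=c_0\int_0^\infty(\ee^{\ii t\zeta}-1)t^{-3/2}\dd t$ with $|c_0|=1/(2\sqrt\pi)$. Hence, in the sense of distributions on $(0,\infty)$,
\[
 4tk'+6k-\ii t^3k=\ii c_0t^{3/2}.
\]
The solutions are $k=t^{-3/2}(c_1\ee^{\ii t^3/12}-c_0)$, and integrability at zero forces $c_1=c_0$. Thus $y$ is unique, and
\[
 \int_0^\infty|k|^2\frac{\dd t}t=\frac1\pi\int_0^\infty\frac{\sin^2(t^3/24)}{t^4}\,\dd t=\frac1{144}.
\]

Let $\pi_n$ be the mean counting measure of the points $(\lambda_j(\bH)-2)/\kappa$. Then $\int\Im(x-\zeta)^{-1}\pi_n(\dd x)\to\Im u(\zeta)$ on $\C_+$. So $\pi_n$ converges vaguely to a measure determined by $u$. The GUE satisfies our hypothesis by \eqref{EqGUE}, and for it the limit has density $\Ai'(x)^2-x\Ai(x)^2$ \cite[Section~3.7]{AGZ}. The derivative of this density is $-\Ai(x)^2$. By \eqref{EqV} and integration by parts,
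\[
 \liminf n^2\int_2^\infty v\,\dd\rho\geq\liminf\frac43\int_0^\infty x^{3/2}\pi_n(\dd x)
 \geq\frac8{15}\int_0^\infty x^{5/2}\Ai(x)^2\,\dd x .
\]
The last integral equals $2\Gamma(7/2)/(144\sqrt\pi)=5/192$ by \cite[(9.11.15)]{DLMF}, which gives $1/72$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmComplex}]
Consider Wigner matrices, along any sequence of dimensions, with $\Delta(\rho)\leq n^{-2}$. Pass to the subsequence of Lemma~\ref{LemMacro}. Lemma~\ref{LemEdge} applies to both $\bH$ and $-\bH$. For a compact set $K\subset\C_+$, the sets $K$, $2+\kappa K$, and the mirror image of $2+\kappa K$ in the imaginary axis are eventually disjoint. Restrict the area integral in Lemma~\ref{LemIdentity} to these sets, let $n\to\infty$, and then let $K$ exhaust $\C_+$. With \eqref{EqMacro}, we obtain
\[
 \liminf n^2\Delta(\rho)\geq2\Big(\frac1{144}+\frac1{72}\Big)+\sum_{j\geq1}\frac{\alpha_j^2}{4j}
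 =\frac1{24}+\sum_{j\geq1}\frac{\alpha_j^2}{4j}.
\]
Since the sequence was arbitrary, this and \eqref{EqGUE} prove the first claim.

If $n^2\Delta(\rho)\to1/24$, then all $\alpha_j$ vanish along every such subsequence. From $\alpha_1=0$ and \eqref{EqTailThree} we get $\E\sD_n^2\to1$. From $\alpha_4=0$ we get $\|\bT\|_{\op}\to0$. The upper right quarter of $\bT$ has norm $|\E\sW_n^2|/2+o(1)$, so $\E\sW_n^2\to0$. We also get $\sum_a\E|h'_{aa}|^8\to0$, whence $\sum_a\E|h'_{aa}|^4\to0$ by H\"older's inequality. Then $\alpha_2=0$ gives the assertion on the fourth moment.
\end{proof}

\section{The real symmetric bound}

\subsection{The lower bound}

The larger energy budget no longer excludes entries of modulus close to one. We bypass them by testing against a convex function.

\begin{lem}\label{LemRealLower}
We have $\liminf n^2\delta_n^{\R}/\log n\geq1/12$.
\end{lem}

\begin{proof}
It suffices to consider real $\bH$ satisfying \eqref{EqHyp} with $L=\sqrt{\log n}$. Fix $0<\gamma\leq1/100$, and put
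\[
 \kappa_0=n^{-2/3+\gamma},\quad\kappa_1=n^{-5\gamma},\quad
 \ell=\log\frac{\kappa_1}{\kappa_0},\quad\zeta=4+\ii,\quad z_\kappa=2+\kappa\zeta,
\]
\[
 f(x)=\log\Big|\frac{z_{\kappa_1}-x}{z_{\kappa_0}-x}\Big|
 =\Re\int_{\kappa_0}^{\kappa_1}\frac{\zeta\,\dd\kappa}{z_\kappa-x}.
\]
For $x\leq2+\kappa_0$ and $\kappa\geq\kappa_0$ we have $0<\arg(z_\kappa-x)\leq\arctan(1/3)$. So $\Re[\zeta(z_\kappa-x)^{-3}]>0$, and $f''(x)>0$. For $x\geq2+\kappa_0$ we have $|f''(x)|\leq C(x-2)^{-2}$ and $v''(x)\geq(x-2)^{-1/2}$. Hence $f+C\kappa_0^{-3/2}v$ is convex on $\R$, and its trace is a convex function of the matrix.

Jensen's inequality for $\bH^\flat=\E[\bH\mid\bX]$ and the positivity of $v$ give
\[
 n\int f\,\dd\rho\geq\E\Tr f(\bH^\flat)-C\kappa_0^{-3/2}n\int v\,\dd\rho=\E\Tr f(\bH^\flat)-o(1).
\]
Insert the integral formula for $f$, and use \eqref{EqFlat} and Lemma~\ref{LemMean}(i). With $\nu=\rho-\sigma$, this yields
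\[
 n\int f\,\dd\nu\geq\big(\tfrac14-o(1)\big)\ell .
\]
By \eqref{EqStieltjes}, $\int f\,\dd\nu=\Re\int_0^\infty\varphi(t)\overline{\hat\nu(t)}\,\dd t/t$, where $\varphi(t)=\ee^{\ii tz_{\kappa_0}}-\ee^{\ii tz_{\kappa_1}}$. Average the inequalities for $\bH$ and $-\bH$ to get
\[
 \big(\tfrac14-o(1)\big)\ell\leq n\int_0^\infty\Re\varphi\,\Re\hat\nu\,\frac{\dd t}t
 \leq n\|\nu\|\Big(\int_0^\infty(\Re\varphi)^2\frac{\dd t}t\Big)^{1/2}.
\]
The function $\varphi$ differs from $\ee^{2\ii t}\1_{[1/\kappa_1,1/\kappa_0]}(t)$ by $O(1)$ in $L^2(\dd t/t)$. So the last integral is $(1/2+o(1))\ell$, and $n^2\Delta(\rho)\geq(1/8-o(1))\ell$. Since $\ell=(2/3-6\gamma)\log n$, letting $\gamma\downarrow0$ proves the lemma.
\end{proof}

\subsection{The upper bound and conclusion}

It remains to show that the two quarter-eigenvalues account for the leading energy of the GOE. Let $\psi_k$ be the orthonormal Hermite functions with Gaussian factor $\ee^{-x^2/4}$, and put $J_k=\int\psi_k$. The one-point function of $\bM$ for the GOE minus that for the GUE equals $\frac12\sqrt n\,\psi_{n-1}\Phi$, where
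\[
 \Phi(x)=\frac12\int\operatorname{sgn}(x-t)\psi_n(t)\,\dd t+\frac{2\cdot\1_{\{n\text{ odd}\}}}{\sqrt n\,J_{n-1}};
\]
see \cite{Ledoux} or \cite[Chapter~7]{Mehta}. Put $A(x)=n^{1/4}\psi_n(\sqrt n\,x)$ and $B(x)=n^{1/4}\Phi(\sqrt n\,x)$, so that $B'=\sqrt n\,A$. Since $\sqrt n\,\psi_{n-1}=\psi_n'+x\psi_n/2$, the signed measure $n(\rho^{\mathrm{GOE}}-\rho^{\mathrm{GUE}})$ has density
\begin{equation}\label{EqGOE}
 r=\frac{(AB)'}{2\sqrt n}-\frac{A^2}2+\frac x8(B^2)' .
\end{equation}

\begin{lem}\label{LemGOE}
We have $\|r\|^2=(1/12+o(1))\log n$ and $n\int v|r|\,\dd x=O(1)$.
\end{lem}

\begin{proof}
Put $d(x)=|2-|x||+n^{-2/3}$ and $E(x)=\exp(-cn(|x|-2)_+^{3/2})$, where $c>0$ may decrease from line to line. We have $A''=-n^2QA$ with $Q=1+1/(2n)-x^2/4$. The classical uniform estimate for Hermite functions \cite{AW} is the first of the bounds
\[
 |A|\leq Cd^{-1/4}E,\qquad |A'|\leq Cnd^{1/4}E .
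\]
The second follows from it and the differential equation, by interpolation on intervals of length $c/(n\sqrt d)$.

We need the values of $B$ at zero and at infinity. With $b_j=4^{-j}\binom{2j}j$, one has $J_{2j}=(8\pi)^{1/4}\sqrt{b_j}$ and $\psi_{2j}(0)J_{2j}=\sqrt2(-1)^jb_j$. Hence $\beta=B(\pm\infty)^2$ tends to one for both parities. For even $n$, $B(0)=0$. For odd $n$, integrate $2\psi_k'=\sqrt k\,\psi_{k-1}-\sqrt{k+1}\,\psi_{k+1}$ over $(0,\infty)$, multiply by $J_k$, and sum over even $k<n$. As $\sqrt k\,J_k=\sqrt{k-1}\,J_{k-2}$, the sum telescopes to
\[
 \frac{\sqrt n\,J_{n-1}}2\int_0^\infty\psi_n=\sqrt2\sum_{j<n/2}(-1)^jb_j=1+O(n^{-1/2}).
\]
Thus $B(0)=O(n^{-1/2})$ in both cases.

Integrate $B'=-n^{-3/2}A''/Q$ by parts on $|x|\leq2-n^{-2/3}$, and integrate $B'=\sqrt n\,A$ directly elsewhere. This gives $|B|\leq Cn^{-1/2}d^{-3/4}$ on $[-2,2]$, and $|B^2-\beta|\leq CE$ outside. Let $\chi$ be the continuous even function which vanishes for $|x|\leq2-n^{-2/3}$, equals one for $|x|\geq2$, and is affine in between. Then \eqref{EqGOE} reads
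\[
 r=\frac{\beta x}8\chi'+U'-w,\qquad
 U=\frac{AB}{2\sqrt n}+\frac x8(B^2-\beta\chi),\qquad
 w=\frac{A^2}2+\frac{B^2-\beta\chi}8,
\]
and the bounds above give
\[
 |U|\leq Cn^{-1}d^{-3/2}E,\qquad |U'|+|r|\leq Cd^{-1}E,\qquad |w|\leq Cd^{-1/2}E .
\]
The claim on $\int v|r|$ follows. Since $r$ has mass zero and $U$, $xw$, $x^2\chi'$ are bounded in $L^1$, we also have $|\hat r(t)|\leq Ct$. So only frequencies $t\geq1$ matter. There,
\[
 \int_1^\infty|\widehat{U'}|^2\frac{\dd t}t\leq C\|U\|_{L^2}\|U'\|_{L^2}\leq Cn^{-1/3}n^{1/3},\qquad
 \int_1^\infty|\hat w|^2\frac{\dd t}t\leq C\|w\|_{L^{3/2}}^2\leq C,
\]
the latter by the H\"older and Hausdorff--Young inequalities. The Fourier transform of $\beta x\chi'/8$ is $(1/2+o(1))\cos2t+O(tn^{-2/3})$ for $t\leq n^{2/3}$, and $O(n^{2/3}/t)$ beyond. Its squared norm in $L^2([1,\infty),\dd t/t)$ is therefore $(\frac14\cdot\frac12\cdot\frac23+o(1))\log n$.
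\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmReal}]
By \eqref{EqGUE} and Lemma~\ref{LemIdentity}, both $n\|\rho^{\mathrm{GUE}}-\sigma\|$ and $n^2\int v\,\dd\rho^{\mathrm{GUE}}$ are bounded. Lemma~\ref{LemGOE} and the triangle inequality then give $n^2\Delta(\rho^{\mathrm{GOE}})=(1/12+o(1))\log n$. Lemma~\ref{LemRealLower} supplies the matching lower bound for $\delta_n^{\R}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{ABBN} S.~Artstein, K.~Ball, F.~Barthe, and A.~Naor. Solution of Shannon's problem on the monotonicity of entropy. \emph{J. Amer. Math. Soc.} 17 (2004).

\bibitem{AW} R.~Askey and S.~Wainger. Mean convergence of expansions in Laguerre and Hermite series. \emph{Amer. J. Math.} 87 (1965).

\bibitem{Assiotis} T.~Assiotis. On non-monotonicity of logarithmic energy for random matrices. arXiv:2607.24170.

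\bibitem{BenArousGuionnet} G.~Ben Arous and A.~Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields} 108 (1997).

\bibitem{BH} P.~Bourgade and J.~Huang. Loop equations characterize random matrix statistics. arXiv:2607.07617.

\bibitem{CDY} D.~Chafa\"i, B.~Dadoun, and P.~Youssef. Monotonicity of the logarithmic energy for random matrices. \emph{Random Matrices Theory Appl.} (2024). arXiv:2212.06090.

\bibitem{EM} N.~Enriquez and L.~M\'enard. Asymptotic expansion of the expected spectral measure of Wigner matrices. arXiv:1506.03002.

\bibitem{GTGUE} F.~G\"otze and A.~Tikhomirov. The rate of convergence for spectra of GUE and LUE matrix ensembles. \emph{Cent. Eur. J. Math.} 3 (2005).

\bibitem{GT} F.~G\"otze and A.~Tikhomirov. Optimal bounds for convergence of expected spectral distributions to the semi-circular law. arXiv:1405.7820.

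\bibitem{HKM} Y.~He, A.~Knowles, and M.~Marcozzi. Local law and complete eigenvector delocalization for supercritical Erd\H{o}s--R\'enyi graphs. arXiv:1808.09437.

\bibitem{Johansson} K.~Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91 (1998).

\bibitem{KKP} A.~M. Khorunzhy, B.~A. Khoruzhenko, and L.~A. Pastur. Asymptotic properties of large random matrices with independent entries. \emph{J. Math. Phys.} 37 (1996).

\bibitem{Ledoux} M.~Ledoux. A recursion formula for the moments of the Gaussian orthogonal ensemble. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45 (2009).

\bibitem{LeeSchnelli} J.~O. Lee and K.~Schnelli. Local law and Tracy--Widom limit for sparse random matrices. \emph{Probab. Theory Related Fields} 171 (2018).

\bibitem{LeeYin} J.~O. Lee and J.~Yin. A necessary and sufficient condition for edge universality of Wigner matrices. \emph{Duke Math. J.} 163 (2014).

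\bibitem{Mehta} M.~L. Mehta. \emph{Random Matrices}, third edition. Elsevier, 2004.

\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}. \url{https://dlmf.nist.gov}.

\end{thebibliography}

\end{document}
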